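\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calO}{{\mathcal O}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal constants for the Krylov subspace approximation of\\
bivariate matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of Kressner's tensorized Arnoldi method for bivariate matrix
functions is at most a constant times the error of best polynomial
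approximation on the numerical ranges. The recently proved complete Crouzeix
inequality gives the constant $8$. We show that no smaller constant is valid
for all matrices and all numbers of steps, and that the constant $4$ in the
standard Arnoldi bound for $f(A)c$ is optimal in the same sense. Our examples
are real tridiagonal matrices. We also show that the smaller constants
originally stated for normal matrices are incorrect. For the block method with
a right-hand side of any fixed rank $r\ge2$, we find the optimal constant for
every combination of Hermitian, normal, and general matrices. For $r=1$, we
obtain upper and lower bounds for the combinations that involve the normal class.
\end{abstract}

\section{Introduction}

Given matrices $A\in\C^{m\times m}$, $B\in\C^{n\times n}$ and a function
$f(x,y)$ analytic near the product of their spectra, the \emph{bivariate matrix
function} $f\{A,B\}$ acts linearly on matrices $C\in\C^{m\times n}$. Solutions
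of Sylvester equations and Fr\'echet derivatives of matrix functions are both
of the form $f\{A,B\}(C)$. For $C$ of low rank, Kressner~\cite{K} computes an
approximation $\widetilde X$ from $k$ Arnoldi steps with $A$ and $\ell$ Arnoldi
steps with $B$. If $f$ is analytic near the product of the numerical ranges
$\calW(A)$ and $\calW(B)$, his analysis leads to an estimate of the form
\begin{equation}\label{eq:bound}
 \|f\{A,B\}(C)-\widetilde X\|_F\le K\,\|C\|_F
 \min_{p\in\Pi_{k-1,\ell-1}}\|f-p\|_{\calW(A)\times\calW(B)}.
\end{equation}
Here $\|\cdot\|_E$ is the supremum norm on a set $E$, and $\Pi_{k-1,\ell-1}$
consists of the polynomials of degree less than $k$ in $x$ and less than $\ell$
in $y$.

Theorem~4.3 of~\cite{K} states~\eqref{eq:bound} with $K=2$ when both matrices
are normal and with $K=2(1+\sqrt2)$ when one of them is.\footnote{All
references to~\cite{K} are to the arXiv version of February 2018.} For general
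matrices it uses enlarged sets and a constant that depends on them. Crouzeix
and Kressner~\cite{CK}, building on~\cite{CP}, obtained $K=2(1+\sqrt2)^2$ for
all matrices. In 2026, Crouzeix's conjecture was proved for scalar
functions~\cite{Jin,LS} and then for matrix-valued functions~\cite{OAI,PT}.
With this, the argument of~\cite{CK} gives $K=8$. Likewise, the standard
estimate~\cite[Prop.~3.1]{BR} for the Arnoldi approximation of a univariate
function $g$ becomes
\begin{equation}\label{eq:uni}
 \|g(A)c-Ug(U^*AU)U^*c\|_2\le 4\,\|c\|_2\min_{\deg p<k}\|g-p\|_{\calW(A)},
\end{equation}
where $U$ is an orthonormal basis of the $k$th Krylov subspace.

Both estimates come from a triangle inequality, in which the original and the
compressed matrices contribute equally. Sharpness of Crouzeix's inequality
therefore accounts for only half of each constant: the Jordan block example
in~\cite{CK} gives $K\ge4$, and we are not aware of a better lower bound in the
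literature. For the other half to be needed, $A$ and its compression must both
be nearly extremal in Crouzeix's inequality, for the same function and the same
vector. They must also give very different results, although they agree on all
polynomials of degree less than $k$.

In this work, we show that this does happen. Our results are as follows.
\begin{enumerate}
\item The constant $4$ in~\eqref{eq:uni} and the constant $8$
in~\eqref{eq:bound} are approached as $k\to\infty$. For the latter it suffices
to take a real tridiagonal matrix $A=B$, $C=e_1e_1^T$, $k=\ell$, and a
symmetric polynomial $f$. The matrix and the polynomial depend on $k$; see
Corollary~\ref{cor:eight}.

\item Both constants stated in~\cite[Thm.~4.3]{K} for normal matrices fail
already for a $3\times3$ permutation matrix; see Example~\ref{ex:shift}. The
reason is that compressions of normal matrices need not be normal. The
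statement for Fr\'echet derivatives of normal matrices~\cite[Cor.~5.2]{K} fails
as well. Hermitian matrices are not affected.

\item For the block method with $C$ of any fixed rank $r\ge2$, the smallest $K$
that is valid for all sizes, all $k,\ell$, and all $f$ is given by the following
table.
\begin{equation}\label{eq:table}
\begin{array}{l|ccc}
 & B\text{ Hermitian} & B\text{ normal} & B\text{ general}\\\hline
 A\text{ Hermitian} & 2&3&4\\
 A\text{ normal} & 3&5&6\\
 A\text{ general} & 4&6&8
\end{array}
\end{equation}
For $r=1$ the entries $2,4,8$ remain optimal. In place of $3,5,6$ we then only
prove that the optimal constants lie in $[2.76,3]$, $[4.12,5]$, and $[5.53,6]$;
see Theorem~\ref{thm:table}.
\end{enumerate}
The upper bounds are direct consequences of~\cite{K,CK,OAI}. Our contribution
is the lower bounds, which do not depend on the proofs of Crouzeix's conjecture.

Our examples have numerical ranges in ellipses, triangles, and strips. For a
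single matrix, the constant $2$ in Crouzeix's inequality is known to be optimal
on ellipses~\cite[Thm.~6]{Jin} and on strips~\cite[Prop.~5.6]{PT}. The latter
result builds on an example of Tsikalas~\cite{T}, whose mechanism we also use
in the appendix. We note that Chen and Persson~\cite{ChP} have found optimal
constants for a different comparison, between the Lanczos approximation of
certain functions and the best approximation from the Krylov subspace.

\section{Preliminaries}\label{sec:prelims}

The operator $f\{A,B\}$ is defined by a double Cauchy integral~\cite[Sec.~2]{K}.
For $f(x,y)=g(x)h(y)$ it reduces to $f\{A,B\}(C)=g(A)\,C\,h(B)^T$.

Let $C=C_LC_R^T$ have rank $r$, where $C_L$ and $C_R$ have $r$ columns. Let $U$
and $V$ be orthonormal bases of
\[
 \calK_k(A,C_L)=\operatorname{range}\,[C_L,AC_L,\dots,A^{k-1}C_L]
\]
and of $\calK_\ell(B,C_R)$, respectively. The method of~\cite{K} returns
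\[
 \widetilde X=U\cdot f\{G,H\}(U^*C\overline V)\cdot V^T,\qquad
 G=U^*AU,\quad H=V^*BV.
\]
For $r=1$ this is~\cite[Alg.~1]{K}, and for $r\ge2$ it is the block variant
mentioned at the end of~\cite[Sec.~3]{K}.

Throughout, $\calA$ and $\calB$ each denote one of three classes: the Hermitian
matrices, the normal matrices, or all square matrices. We write
$K_r(\calA,\calB)$ for the smallest $K$ such that~\eqref{eq:bound} holds for all
$A\in\calA$, $B\in\calB$, all $C$ of rank $r$, all $k,\ell\ge1$, and all $f$
analytic near $\calW(A)\times\calW(B)$. To the three classes, in the above
order, we assign the pairs
\[
 (\kappa_\calA,\hat\kappa_\calA)=(1,1),\quad(1,2),\quad(2,2).
\]

The complete Crouzeix inequality~\cite[Thm.~1.1]{OAI}, see
also~\cite[Thm.~D]{PT}, states that
\begin{equation}\label{eq:crouzeix}
 \Big\|\sum_j P_j\otimes A^j\Big\|_2\le
 2\max_{z\in\calW(A)}\Big\|\sum_jP_jz^j\Big\|_2
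\end{equation}
for every square matrix $A$ and every polynomial with square matrix
coefficients $P_j$. By Runge's theorem, it extends to matrix-valued functions
analytic near $\calW(A)$. For normal $A$ the factor $2$ can be omitted.

\begin{lemma}\label{lem:upper}
For every $r\ge1$, we have
$K_r(\calA,\calB)\le\kappa_\calA\kappa_\calB+\hat\kappa_\calA\hat\kappa_\calB$.
\end{lemma}
\begin{proof}
We follow~\cite{K,CK}. Since $A^jC_L=UG^jU^*C_L$ for $j<k$, and similarly for
$B$, the method is exact for every $p\in\Pi_{k-1,\ell-1}$. With $e=f-p$, its
error is thus at most $(\|e\{A,B\}\|+\|e\{G,H\}\|)\|C\|_F$, where the operator
norms are induced by the Frobenius norm. Now $e\{A,B\}$ is the value at $A$ of
the matrix-valued function $x\mapsto e(x,B)$. Applying~\eqref{eq:crouzeix} once
in each variable gives
$\|e\{A,B\}\|\le\kappa_\calA\kappa_\calB\|e\|_{\calW(A)\times\calW(B)}$. The
same argument applies to $G,H$ with the factor
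$\hat\kappa_\calA\hat\kappa_\calB$, because $\calW(G)\subset\calW(A)$,
$\calW(H)\subset\calW(B)$, and compressions of Hermitian matrices are Hermitian.
\end{proof}

Lower bounds will be assembled from univariate examples. We call a point of
$\C^2$ \emph{$r$-attainable} in $\calA$ if it is a limit of pairs
\begin{equation}\label{eq:pair}
 \big(v^Tg(A)c,\ v^TUg(G)U^*c\big).
\end{equation}
Here $A\in\calA$, $\|c\|_2=1$, $\|v\|_2\le1$, and $g$ is analytic near
$\calW(A)$ with $\|g\|_{\calW(A)}\le1$. Moreover, $G=U^*AU$ for an orthonormal
basis $U$ of a space $\calK_k(A,C_L)$ of full dimension $kr$, where $C_L$ has
$r$ columns, the first of which is $c$. All of these data, including $k$, may
vary along the sequence.

\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(a)] If $(\xi,\hat\xi)$ is $r$-attainable in $\calA$ and
$(\zeta,\hat\zeta)$ is $r$-attainable in $\calB$, then
$K_r(\calA,\calB)\ge|\xi\zeta-\hat\xi\hat\zeta|$.
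\item[(b)] A pair that is $r$-attainable in $\calA$ is $(r+1)$-attainable in
$\calA$.
\item[(c)] The pairs $(1,\pm1)$ are $1$-attainable in the class of Hermitian
matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(a).} Take data $A,C_L,c,v,g$ and $B,C_R,d,w,h$ as in~\eqref{eq:pair}.
Set $f(x,y)=g(x)h(y)$ and $C=C_L\diag(1,\delta,\dots,\delta)C_R^T$. The Krylov
subspaces do not depend on $\delta>0$, and
\[
 f\{A,B\}(C)-\widetilde X
 =g(A)\,C\,h(B)^T-\big(Ug(G)U^*\big)\,C\,\big(Vh(H)V^*\big)^T .
\]
The choice $p=0$ shows that the minimum in~\eqref{eq:bound} is at most $1$.
Multiply by $v^T$ from the left and by $w$ from the right, and let
$\delta\to0$, so that $C\to cd^T$. This proves the claim for pairs of the
form~\eqref{eq:pair}, and hence for their limits.

\emph{(b).} Replace $A$ by the direct sum $A\oplus A$, pad $v$ and the columns
of $C_L$ with zeros, and append the column $0\oplus c$.

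\emph{(c).} Take $A=\big[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big]$,
$c=v=e_1$, $k=1$, and $g(z)=1$ or $g(z)=2z^2-1$.
\end{proof}

\section{Construction for general matrices}\label{sec:general}

We first construct a symmetric tridiagonal matrix $J$ of order $k+1$ and a
polynomial $F_k$ for which $F_k(J)e_1$ and its Arnoldi approximation are both
concentrated in the last coordinates and have a prescribed ratio. A diagonal
similarity then doubles both vectors relative to the maximum of $|F_k|$ on the
numerical range.

For $|w|>1$, we use the variables
\[
 z=\frac{w+w^{-1}}2,\qquad t=\frac{w-1}{w+1}.
\]
Then $\re t>0$ and $t^2=(z-1)/(z+1)$. Powers of $t$ are principal powers. On the
unit circle $w=e^{\ii\theta}$, $0<|\theta|<\pi$, the boundary values are
$t=\ii\tan(\theta/2)$. For $s\in\C$ with $0<\re s<1$, let
\[
 \mu_s(x)=\frac{\sin\pi s}{\pi}(1-x)^{s-1}(1+x)^{-s},\qquad-1<x<1.
\]
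Substituting $\xi=(1-x)/(1+x)$ and using
$\int_0^\infty\xi^{s-1}(1+\xi)^{-1}\dd\xi=\pi/\sin\pi s$, we find that $\mu_s$
has integral $1$ and Cauchy transform
\begin{equation}\label{eq:cauchy}
 \calC[\mu_s](z):=\int_{-1}^1\frac{\mu_s(x)}{z-x}\dd x
 =\frac{\sin\pi s}{\pi}\int_0^\infty\frac{\xi^{s-1}\dd\xi}{z-1+\xi(z+1)}
 =\frac{t^{2s}}{z-1}.
\end{equation}
For real $a\in(0,1)$, the Jacobi weight $\mu_a$ is a probability density. It is
the image under $x=\cos\theta$ of the even probability measure
\begin{equation}\label{eq:nu}
 \mathrm{d}\nu_a=\frac{\sin\pi a}{2\pi}\,|t|^{2a-1}\dd\theta,\qquad
 -\pi<\theta<\pi.
\end{equation}
Its orthonormal polynomials $p_0^a=1,p_1^a,\dots$ satisfy a recurrence
\[
 xp_j^a=\beta_{j+1}^ap_{j+1}^a+\alpha_j^ap_j^a+\beta_j^ap_{j-1}^a,\qquad
 p_{-1}^a=0,\quad\beta_j^a>0.
\]
We need three classical facts about Jacobi polynomials; see~\cite[(4.1.1),
(4.1.4), (4.3.3), (4.5.1), Thm.~8.21.7]{Sz}. As $j\to\infty$,
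\begin{equation}\label{eq:szego}
 \beta_j^a\to\frac12,\qquad
 \Big|\frac{p_j^a(\pm1)}{p_{j-1}^a(\pm1)}\Big|\to1,\qquad
 w^{-j}p_j^a(z)\to\frac{t^{1/2-a}}{\sqrt{2\sin\pi a}},
\end{equation}
where the last limit is uniform on $|w|=3$. Let $J_N^a$ be the symmetric
tridiagonal matrix with diagonal $\alpha_0^a,\dots,\alpha_{N-1}^a$ and
off-diagonal $\beta_1^a,\dots,\beta_{N-1}^a$. Its eigenvalues lie in $(-1,1)$,
and
\begin{equation}\label{eq:det}
 \det(zI-J_N^a)=\beta_1^a\cdots\beta_N^a\,p_N^a(z).
\end{equation}

Now fix $a,b\in(0,1)$. For $n=k+1$, $N=\lfloor n/2\rfloor$, and $M=n-N$, we
join two of these matrices back to back:
\[
 J=\begin{bmatrix}J_N^b&\eta\,e_Ne_1^T\\
 \eta\,e_1e_N^T&\widehat J_M^a\end{bmatrix}.
\]
Here $\widehat J_M^a$ is $J_M^a$ with its rows and columns in reverse order,
and $\eta>0$ is the smallest of the four numbers
\[
 \beta_N^b\Big|\frac{p_N^b(\pm1)}{p_{N-1}^b(\pm1)}\Big|,\qquad
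 \beta_M^a\Big|\frac{p_M^a(\pm1)}{p_{M-1}^a(\pm1)}\Big|.
\]
By~\eqref{eq:szego}, $\eta\to1/2$ as $k\to\infty$. Our example is
\begin{equation}\label{eq:A}
 A=DJD^{-1},\qquad D=\diag(1,\rho,\dots,\rho^k),\qquad\rho=1+k^{-1/2}.
\end{equation}
Both $\calK_k(J,e_1)$ and $\calK_k(A,e_1)$ have the basis $U=[e_1,\dots,e_k]$.
The compressions $J'=U^TJU$ and $G=U^TAU$ are the leading principal submatrices
of order $k$.

\begin{lemma}\label{lem:range}
We have $\|J\|_2\le1$, and $\calW(A)$ is contained in the closed elliptic disk
$E_\rho$ bounded by $\{(w+w^{-1})/2:|w|=\rho\}$.
\end{lemma}
\begin{proof}
The two diagonal blocks of $I\mp J$ are positive definite. By taking a Schur
complement, we see that $I\mp J$ is positive semidefinite if
\[
 \eta^2\cdot e_N^T(I\mp J_N^b)^{-1}e_N\cdot e_M^T(I\mp J_M^a)^{-1}e_M\le1.
\]
By~\eqref{eq:det} and Cramer's rule,
$e_N^T(I\mp J_N^b)^{-1}e_N=|p_{N-1}^b(\pm1)|/|\beta_N^bp_N^b(\pm1)|\le1/\eta$.
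The last factor satisfies the same bound. Hence $\|J\|_2\le1$.

Write $J=\Delta+L+L^T$ with $\Delta$ diagonal and $L$ strictly lower triangular,
so that $A=\Delta+\rho L+\rho^{-1}L^T$. For a unit vector $u$, set
$\delta=u^*\Delta u$ and $\lambda=u^*Lu=|\lambda|e^{\ii\theta}$. Each matrix
$\Delta+e^{\ii\phi}L+e^{-\ii\phi}L^T$ is unitarily similar to $J$, which implies
$|\delta|+2|\lambda|\le1$. Therefore
\[
 u^*Au=\delta+2|\lambda|\cdot\frac{\rho e^{\ii\theta}+\rho^{-1}e^{-\ii\theta}}2
\]
is a convex combination of $0$, $\pm1$, and a boundary point of $E_\rho$.
\end{proof}

For a Laurent polynomial $q$, the expression
\begin{equation}\label{eq:F}
 F_k(z)=w^kq(w)+w^{-k}q(w^{-1})
\end{equation}
is invariant under $w\mapsto w^{-1}$ and is thus a polynomial in $z$. With
$\sigma=\sqrt{\sin\pi a\,\sin\pi b}$, we define for $h\in L^2(\mu_a)$
\begin{align*}
 \Phi_q(h)&=\frac\sigma\pi\int_{-\pi}^{\pi}
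 q(e^{\ii\theta})\,t^{a+b-1}\,h(\cos\theta)\dd\theta,\\
 \Psi_q(h)&=\frac\sigma{\pi\ii}\oint_{|w|=3}q(w)\,t^{a+b-1}\,
 \frac{\calC[h\mu_a](z)}{\calC[\mu_a](z)}\,\frac{\mathrm{d}w}{w}.
\end{align*}
Both are bounded linear functionals. For $\Phi_q$, this follows
from~\eqref{eq:nu} and the Cauchy--Schwarz inequality, because
$|t|^{a+b-1}=|t|^{a-1/2}|t|^{b-1/2}$. For $\Psi_q$, it follows because
$|z|\ge4/3$ and $\calC[\mu_a](z)\neq0$ on the contour. These functionals
describe the last entries of the exact vector and of the Arnoldi error.

\begin{lemma}\label{lem:limits}
For fixed $a,b,q$ and fixed $j\ge0$, we have, as $k\to\infty$,
\[
 e_{n-j}^TF_k(J)e_1\to\Phi_q(p_j^a),\qquad
 e_{n-j}^T\big(F_k(J)e_1-UF_k(J')e_1\big)\to\Psi_q(p_j^a).
\]
\end{lemma}
\begin{proof}
Let $R=(zI-J)^{-1}$. All limits below are uniform on $|w|=3$. The entry
$R_{n,1}$ is the product of the subdiagonal entries of $J$ divided by
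$\det(zI-J)$. Expanding the determinant and using~\eqref{eq:det} gives
\[
 R_{n,1}=\frac{\eta}{\beta_N^b\beta_M^a\,p_N^b(z)p_M^a(z)
 -\eta^2p_{N-1}^b(z)p_{M-1}^a(z)}.
\]
By~\eqref{eq:szego}, $w^{-n}$ times the denominator tends to
$(1-w^{-2})t^{1-a-b}/(8\sigma)$. Since
$\mathrm{d}z/\mathrm{d}w=(1-w^{-2})/2$ and $w^{-k}F_k(z)\to q(w)$, it follows
that
\begin{equation}\label{eq:corner}
 F_k(z)R_{n,1}\frac{\mathrm{d}z}{\mathrm{d}w}\to
 \frac{2\sigma\,q(w)\,t^{a+b-1}}{w}.
\end{equation}

For $j<M$, the last $j$ rows of $(zI-J)Re_1=e_1$ are the recurrence for
$p_0^a,\dots,p_j^a$. Hence $R_{n-j,1}=p_j^a(z)R_{n,1}$. Cauchy's formula
and~\eqref{eq:corner} yield
\[
 e_{n-j}^TF_k(J)e_1\to\frac{\sigma}{\pi\ii}\oint_{|w|=3}
 q(w)\,t^{a+b-1}p_j^a(z)\,\frac{\mathrm{d}w}{w}.
\]
Because $|a+b-1|<1$, the singularities at $w=\pm1$ are integrable. By dominated
convergence, the contour can be shrunk to the unit circle, which gives
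$\Phi_q(p_j^a)$.

For the error, block inversion gives $R-U(zI-J')^{-1}U^T=Re_ne_n^TR/R_{n,n}$
and thus
\begin{equation}\label{eq:err}
 e_{n-j}^T\big(F_k(J)e_1-UF_k(J')e_1\big)
 =\frac1{2\pi\ii}\oint_{|w|=3}F_k(z)R_{n,1}\frac{R_{n-j,n}}{R_{n,n}}\dd z.
\end{equation}
The numbers $e_{n-j}^TJ^ie_n$ and $\int x^ip_j^a\mu_a\dd x$ are bounded by $1$
in modulus, and by the recurrence they agree for $i,j<M$. Expanding in powers
of $1/z$ therefore shows that $R_{n-j,n}\to\calC[p_j^a\mu_a](z)$ and, for
$j=0$, that $R_{n,n}\to\calC[\mu_a](z)$. Inserting these limits
and~\eqref{eq:corner} into~\eqref{eq:err} completes the proof.
\end{proof}

The two functionals differ in that $\Psi_q$ replaces $h$ by the normalized
Cauchy transform $\calC[h\mu_a]/\calC[\mu_a]$. For small $a$, this transform
resembles Hardy's averaging operator, which has norm $2$ and has power functions
as eigenfunctions; see~\cite{BHS}. This motivates the choice of $h$ in the next
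lemma.

\begin{lemma}\label{lem:hardy}
Let $s=(a+b)/2+\ii\tau$ with $\tau$ real. There are a unit vector
$h\in L^2(\mu_a)$ and Laurent polynomials $q_1,q_2,\dots$, bounded by $1$ on
the unit circle, such that
\[
 \lim_{i\to\infty}\Phi_{q_i}(h)=2,\qquad
 \lim_{i\to\infty}\Psi_{q_i}(h)=\frac{2\sin(\pi a)\cos(\pi(s-a))}{\sin\pi s}.
\]
\end{lemma}
\begin{proof}
Let
\[
 h(x)=\frac{\sigma}{\sin\pi a}\Big(\frac{1-x}{1+x}\Big)^{s-a}.
\]
Then $|h|^2\mu_a=\mu_b$, so $h$ has norm $1$. Also
$h\mu_a=\sigma\mu_s/\sin\pi s$. Using~\eqref{eq:cauchy}, we obtain
\[
 h(\cos\theta)=\frac{\sigma}{\sin\pi a}\,|t|^{2(s-a)},\qquad
 \frac{\calC[h\mu_a](z)}{\calC[\mu_a](z)}=\frac{\sigma}{\sin\pi s}\,t^{2(s-a)}.
\]
The total exponent of $t$ in $\Psi_q(h)$ is $2b-1+2\ii\tau$. Since $|2b-1|<1$,
this contour can also be shrunk to the unit circle. There, with $\pm$ denoting
the sign of $\theta$,
\[
 t^{2(s-a)}=e^{\pm\ii\pi(s-a)}|t|^{2(s-a)},\qquad
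 t^{a+b-1}|t|^{2(s-a)}=\chi(\theta)\,|t|^{2b-1},
\]
where $\chi(\theta)=e^{\pm\ii\pi(a+b-1)/2}|t|^{2\ii\tau}$ has modulus $1$. In
terms of the measure~\eqref{eq:nu}, this gives
\[
 \Phi_q(h)=2\int q\chi\dd\nu_b,\qquad
 \Psi_q(h)=\frac{2\sin\pi a}{\sin\pi s}\int q\chi\,e^{\pm\ii\pi(s-a)}\dd\nu_b.
\]
Let $q_i(e^{\ii\theta})$ be the Fej\'er means of $\overline\chi$. They are
bounded by $1$ and converge to $\overline{\chi(\theta)}$ for $0<|\theta|<\pi$.
The result follows from dominated convergence, because $\nu_b$ gives mass $1/2$
to each sign of $\theta$.
\end{proof}

\begin{theorem}\label{thm:phase}
Let $\omega\in\C$ with $|\omega|\le1$ and let $\varepsilon>0$. For every
sufficiently large $k$, there are a real tridiagonal matrix $A$ of order $k+1$
with positive off-diagonal entries, a polynomial $g$ with
$\|g\|_{\calW(A)}\le1$, and a vector $v$ with $\|v\|_2\le1$ such that
\[
 |v^Tg(A)e_1-2|<\varepsilon,\qquad|v^TUg(G)e_1-2\omega|<\varepsilon,
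\]
where $U=[e_1,\dots,e_k]$ and $G=U^TAU$. In particular, $(2,2\omega)$ is
$1$-attainable in the class of all matrices.
\end{theorem}
\begin{proof}
It suffices to treat $|\omega|<1$. For $a>0$, set
\[
 s=\frac a{1-\omega},\qquad b=2\re s-a=a\,\frac{1-|\omega|^2}{|1-\omega|^2}>0.
\]
As $a\to0$, we have $b\to0$, and the second limit in Lemma~\ref{lem:hardy}
tends to $2(1-\omega)$. We can thus fix $a,b\in(0,1)$, a unit vector $h$, and a
Laurent polynomial $q$ bounded by $1$ on the unit circle such that
\begin{equation}\label{eq:choice}
 |\Phi_q(h)-2|<\varepsilon,\qquad|\Phi_q(h)-\Psi_q(h)-2\omega|<\varepsilon.
\end{equation}
Both functionals are bounded. Hence~\eqref{eq:choice} remains valid when $h$ is
replaced by a sufficiently long partial sum
$\tilde h=\sum_{j\le j_0}h_jp_j^a$ of its orthogonal expansion. We fix such a
$j_0$.

For $k\ge j_0$, let $v=\sum_{j\le j_0}h_je_{n-j}$, so that $\|v\|_2\le1$. Take
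$A$ from~\eqref{eq:A} and set
\[
 g=F_k/m_k,\qquad m_k=\max\{\rho^k,\|F_k\|_{E_\rho}\}.
\]
By Lemma~\ref{lem:range}, $\|g\|_{\calW(A)}\le1$. By~\eqref{eq:F} and the
maximum principle,
\[
 \rho^{-k}\|F_k\|_{E_\rho}\le
 \max_{|w|=\rho}|q(w)|+\rho^{-2k}\max_{|w|=1/\rho}|q(w)|.
\]
Since $q$ is fixed, $\rho\to1$, and $\rho^k\to\infty$, we conclude that
$m_k/\rho^k\to1$. The entry of $D$ in position $n-j$ is $\rho^{k-j}$, and
$De_1=e_1$. Lemma~\ref{lem:limits} now gives
\begin{align*}
 v^Tg(A)e_1&=\sum_{j\le j_0}h_j\frac{\rho^{k-j}}{m_k}\,e_{n-j}^TF_k(J)e_1
 \to\Phi_q(\tilde h),\\
 v^TUg(G)e_1&=\sum_{j\le j_0}h_j\frac{\rho^{k-j}}{m_k}\,e_{n-j}^TUF_k(J')e_1
 \to\Phi_q(\tilde h)-\Psi_q(\tilde h).
\end{align*}
Together with~\eqref{eq:choice} for $\tilde h$, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:eight}
Let $\varepsilon>0$ and let $k$ be sufficiently large.
\begin{enumerate}
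\item[(a)] Inequality~\eqref{eq:uni} fails with $4-\varepsilon$ in place of $4$
for some real tridiagonal $A$ of order $k+1$, $c=e_1$, and some polynomial $g$.
\item[(b)] Inequality~\eqref{eq:bound} fails with $K=8-\varepsilon$ for some
real tridiagonal $A=B$ of order $k+1$, $C=e_1e_1^T$, $\ell=k$, and some
polynomial $f(x,y)=g(x)g(y)$. This remains true if the error is measured in the
spectral norm.
\end{enumerate}
\end{corollary}
\begin{proof}
For the functions from Theorem~\ref{thm:phase}, both minima are at most $1$.
For~(a), take $\omega=-1$. For~(b), take $\omega=\ii$ and note that
\[
 v^T\big(f\{A,A\}(C)-\widetilde X\big)v
 =\big(v^Tg(A)e_1\big)^2-\big(v^TUg(G)e_1\big)^2
\]
can be made arbitrarily close to $2^2-(2\ii)^2=8$.
\end{proof}

Two remarks on the case $\omega=-1$ are in order.
\begin{enumerate}
\item By Crouzeix's inequality, $g(A)e_1$ and $Ug(G)e_1$ have norm at most $2$.
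They are therefore within $\calO(\sqrt\varepsilon)$ of $2\overline v$ and
$-2\overline v$, respectively. The Krylov subspace contains an almost exact
answer, and the Arnoldi method returns its negative.
\item Beckermann and Reichel~\cite[Thm.~3.2]{BR} bound the Arnoldi error by $4$
times the error of best polynomial approximation, on the unit disk, of the
inverse Faber transform of $g$ with respect to a convex set containing
$\calW(A)$. This constant is optimal, too. The Faber polynomials of $E_\rho$ are
$\rho^{-j}(w^j+w^{-j})$ for $j\ge1$. For large $k$, the inverse transform of our
$g$ is thus $\zeta\mapsto(\rho\zeta)^kq(\rho\zeta)/m_k$, which is bounded by
$1+o(1)$ on the unit disk.
\end{enumerate}

\section{Normal matrices and optimal constants}\label{sec:normal}

The proof of~\cite[Thm.~4.3]{K} applies a norm estimate to $G,H$ with the
constant that belongs to $A,B$. For normal, non-Hermitian matrices this step is
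not valid, and the following example shows that the conclusion can fail.

\begin{example}\label{ex:shift}
Let $c=e_1$, $k=2$, and
\[
 A=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad\text{so that}\qquad
 U=[e_1,e_2],\quad G=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
The set $\calW(A)$ is the triangle spanned by the cube roots of unity. On its
edge $\re z=-1/2$ we have, with $\xi=|z|^2\le1$,
\[
 \tfrac4{25}-\big|z^4-\tfrac35z\big|^2
 =(1-\xi)\big(\xi^3+(\xi-\tfrac25)^2\big)\ge0.
\]
By symmetry and the maximum principle, $|z^4-\frac35z|\le\frac25$ on $\calW(A)$.
Take $C=e_1e_1^T$ and $\ell=2$. For $B=A$ and $f(x,y)=x^4$, the method returns
$0$ and its error is $1>2\cdot\frac25$. For $B=2G$, whose numerical range is the
unit disk, and $f(x,y)=x^4y$, it returns $0$ and its error is
$2>2(1+\sqrt2)\cdot\frac25$. This contradicts cases (a) and (b)
of~\cite[Thm.~4.3]{K}.
\end{example}

To obtain larger errors, we use Blaschke factors to change the phase of a
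function at boundary points, with little effect elsewhere.

\begin{lemma}\label{lem:blaschke}
Let $z_j$ be finitely many distinct boundary points of a closed convex set
$E\subset\C$, and let $|\zeta_j|=1$. There are rational functions $b_\delta$
with $|b_\delta|\le1$ on $E$ such that, as $\delta\to0$,
$b_\delta(z_j)\to\zeta_j$ and $b_\delta\to1$ uniformly on compact sets that
contain no $z_j$.
\end{lemma}
\begin{proof}
By taking products, it suffices to consider one point $z_1$ with $\zeta_1\ne1$.
After a rigid motion, $z_1=0$ and $E\subset\{\re z\le0\}$. For $\delta>0$, take
\[
 b_\delta(z)=\frac{z+\delta(1-\zeta_1)}{z-\delta(1-\overline{\zeta_1})}.
\]
Its pole lies in the open right half-plane and is the mirror image of its zero,
so $|b_\delta|\le1$ on $E$. Moreover, $b_\delta(0)=\zeta_1$.
\end{proof}

\begin{lemma}\label{lem:triangle}
The pairs $(1,\pm\gamma)$ are $1$-attainable in the class of normal matrices,
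where
\[
 \gamma=\int_0^1(1-\xi^3)^{-2/3}\dd\xi=\frac{\Gamma(1/3)^2}{3\,\Gamma(2/3)}
 =1.7666\ldots
\]
\end{lemma}
\begin{proof}
Take $A,c,k$ from Example~\ref{ex:shift}. The Schwarz--Christoffel map
$w\mapsto\gamma^{-1}\int_0^w(1-\xi^3)^{-2/3}\dd\xi$ sends the closed unit disk
onto $\calW(A)$ and fixes $0$ and the three vertices. Its inverse $\varphi$
satisfies $\varphi'(0)=\gamma$. Let $g(z)=\varphi((1-\delta)z)b_\delta(z)$, where
$b_\delta$ is taken from Lemma~\ref{lem:blaschke} with the same value
$\zeta_j=\pm1$ at all vertices. As $\delta\to0$, we obtain
$g(A)e_1\to\pm Ae_1=\pm e_2$ and
$Ug(G)e_1=g(0)e_1+g'(0)e_2\to\gamma e_2$. Now choose $v=\pm e_2$.
\end{proof}

With a second starting vector, $\gamma$ can be increased to $2$.

\begin{lemma}\label{lem:ranktwo}
The pairs $(1,\pm2)$ are $2$-attainable in the class of normal matrices.
\end{lemma}
\begin{proof}
Changing the sign of $v$ if necessary, it suffices to attain $(\pm1,2)$. For
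$\lambda>0$, let
\[
 E=\{z:|\im z|\le\lambda\},\qquad\varphi(z)=\cos(\pi z)/\cosh(\pi\lambda).
\]
Then $|\varphi|\le1$ on $E$ and $|\varphi|\ge\tanh(\pi\lambda)$ on $\partial E$.
We use the matrix $G_0=T+\ii\lambda S$ of order $k=2L+1$ and the unit vector
$\psi$ from Lemma~\ref{lem:strip} in the appendix. By choosing first $\lambda$
and then $L$ large, we make $\tanh(\pi\lambda)$ as close to $1$ and
$\psi^T\varphi(G_0)\psi$ as close to $2$ as we wish.

\emph{Step 1: a normal matrix with compression $G_0$.} Let $T_+$ be the
principal submatrix of $T$ with indices $0,\dots,L$, with the entries $(0,1)$
and $(1,0)$ multiplied by $\sqrt2$. The matrix
$A_0=(T_++\ii\lambda I)\oplus(T_+-\ii\lambda I)$ is normal and has order $k+1$.
Define a real matrix $Z$ with orthonormal columns by
\[
 Ze_0=(e_0\oplus e_0)/\sqrt2,\qquad Ze_j=e_j\oplus0,\qquad
 Ze_{-j}=0\oplus e_j\qquad(1\le j\le L).
\]
Then $Z^TA_0Z=G_0$, and the range of $Z$ is $u^\perp$ for
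$u=(e_0\oplus(-e_0))/\sqrt2$. As $T_+$ is an unreduced symmetric tridiagonal
matrix, its eigenvalues are simple and its eigenvectors have nonzero first
components. After a real orthogonal change of basis, we may thus assume that
$A_0=\diag(z_0,\dots,z_k)$ with distinct $z_j\in\partial E$, that $Z$ and $u$
are real, and that all entries $u_j$ are nonzero. The identity
\[
 \det(zI-G_0)=\det(zI-A_0)\,u^T(zI-A_0)^{-1}u=\sum_ju_j^2\prod_{i\ne j}(z-z_i)
\]
shows that no $z_j$ is an eigenvalue of $G_0$.

\emph{Step 2: the function.} Let $y=Z\psi$. Choose $|\zeta_j|=1$ such that
$\zeta_j\varphi(z_j)y_j^2=\pm|\varphi(z_j)||y_j|^2$, and set
$g=\varphi b_\delta$ with $b_\delta$ from Lemma~\ref{lem:blaschke}. As
$\delta\to0$, we have $g(G_0)\to\varphi(G_0)$ and
$y^Tg(A_0)y\to\pm\sum_j|\varphi(z_j)||y_j|^2$. The last sum lies in
$[\tanh(\pi\lambda),1]$. Hence
\begin{equation}\label{eq:pairzero}
 \big(y^Tg(A_0)y,\ \psi^Tg(G_0)\psi\big)
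\end{equation}
can be made arbitrarily close to $(\pm1,2)$. We fix $\lambda,L,\delta$ and show
that~\eqref{eq:pairzero} is $2$-attainable.

\emph{Step 3: the block Krylov subspace.} Let $d$ have the entries
$d_j=u_j^{-1}\prod_{i\ne j}(z_j-z_i)^{-1}$. For $0\le i<k$, the number
$u^TA_0^id$ is a divided difference of order $k$ of $z^i$ and thus vanishes.
The vectors $A_0^id$, $0\le i<k$, are linearly independent, so
$\calK_k(A_0,d)=u^\perp$. With $\Lambda=\diag(1,\dots,k)$, the vector of ones
$\mathbf 1\in\C^k$, and a large parameter $R$, set
\[
 A=A_0\oplus R\Lambda,\qquad c=y\oplus R^{-1/4}\mathbf 1,\qquad
 C_L=[c,\ d\oplus0],\qquad v=y\oplus0 .
\]
Then $A$ is normal and $\calW(A)\subset E$. Since $\|c\|_2\to1$, normalizing $c$
does not affect the limits below. The vectors $\Lambda^i\mathbf 1$, $0\le i<k$,
form a basis of $\C^k$, so we can define $x\in\C^k$ by
\[
 x^T\Lambda^i\mathbf 1=R^{1/4-i}\,u^TA_0^iy,\qquad0\le i<k.
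\]
Because $u^Ty=0$, we have $\|x\|_2=\calO(R^{-3/4})$. Modulo $u^\perp\oplus0$,
the vector $R^{1/4-i}A^ic$ equals
$(x^T\Lambda^i\mathbf 1)u\oplus\Lambda^i\mathbf 1$. Therefore $\calK_k(A,C_L)$
has dimension $2k$ and the orthonormal basis
\[
 U=\begin{bmatrix}Z&ux^TY\\0&Y\end{bmatrix},\qquad
 Y=(I+\overline xx^T)^{-1/2}=I+\calO(R^{-3/2}).
\]
It follows that $G=U^*AU=(G_0\oplus R\Lambda)+\calO(R^{-1/2})$.

Apply Cauchy's formula on fixed small circles around the eigenvalues of $G_0$
and on circles of radius $\lambda$ around $R,2R,\dots,kR$. On these circles,
both $g$ and the resolvent of $G_0\oplus R\Lambda$ are bounded uniformly for
large $R$. Hence $g(G)-(g(G_0)\oplus g(R\Lambda))\to0$. Finally,
$v^TU=(\psi\oplus0)^T$ and $U^*c\to\psi\oplus0$. Thus
$v^TUg(G)U^*c\to\psi^Tg(G_0)\psi$ as $R\to\infty$, while
$v^Tg(A)c=y^Tg(A_0)y$.
\end{proof}

\begin{theorem}\label{thm:table}
If $r\ge2$, or if $r=1$ and neither $\calA$ nor $\calB$ is the class of normal
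matrices, then
\[
 K_r(\calA,\calB)=\kappa_\calA\kappa_\calB+\hat\kappa_\calA\hat\kappa_\calB,
\]
which is the value in~\eqref{eq:table}. If $\calA$ is the class of normal
matrices, then $K_1(\calA,\calB)=K_1(\calB,\calA)$ lies in
\[
 [1+\gamma,\,3],\qquad[1+\gamma^2,\,5],\qquad[2+2\gamma,\,6]
\]
when $\calB$ is the class of Hermitian, normal, or all matrices, respectively.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}, and the symmetry in $\calA,\calB$
follows by transposition. The pairs $(\kappa_\calA,\pm\hat\kappa_\calA)$ are
$1$-attainable for Hermitian matrices by Lemma~\ref{lem:product}(c) and for
general matrices by Theorem~\ref{thm:phase}. They are $2$-attainable for normal
matrices by Lemma~\ref{lem:ranktwo}. Lemma~\ref{lem:product}(b) extends this to
all larger $r$. Now apply Lemma~\ref{lem:product}(a) to
$(\kappa_\calA,\hat\kappa_\calA)$ and $(\kappa_\calB,-\hat\kappa_\calB)$. For
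normal matrices and $r=1$, use the pairs from Lemma~\ref{lem:triangle} instead.
\end{proof}

\section{Application to Fr\'echet derivatives}\label{sec:frechet}

For a univariate function $f$, let $f^{[1]}(x,y)$ denote its first divided
difference. The Fr\'echet derivative satisfies $Df\{A\}=f^{[1]}\{A,A^T\}$, so the
method of Section~\ref{sec:prelims} with $B=A^T$ and $\ell=k$ approximates
$Df\{A\}(cd^T)$; see~\cite[Alg.~2]{K} and~\cite{KKRS}. For normal $A$,
Corollary~5.2 of~\cite{K} asserts that
\begin{equation}\label{eq:frechet}
 \|Df\{A\}(cd^T)-\widetilde X\|_F\le
 K\|c\|_2\|d\|_2\min_{\deg p<k}\|f'-p\|_{\calW(A)}
\end{equation}
holds with $K=2$. The functions in Example~\ref{ex:shift} are not divided
differences, so this claim requires a separate example.

\begin{theorem}\label{thm:frechet}
Inequality~\eqref{eq:frechet} holds with $K=3$ for all normal $A$ and all $f$
analytic near $\calW(A)$. It fails with $K=2.02$ for some $f$, some diagonal
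$A\in\C^{3\times3}$, a real vector $c=d$, and $k=2$.
\end{theorem}
\begin{proof}
Let $P$ be a primitive of $p$ and $e=f-P$. Then $P^{[1]}\in\Pi_{k-1,k-1}$, so
the error is at most
$(\|e^{[1]}\{A,A^T\}\|+\|e^{[1]}\{G,H\}\|)\|c\|_2\|d\|_2$. We have
\[
 e^{[1]}\{G,H\}=\int_0^1e'\big(\theta\,I\otimes G+(1-\theta)H\otimes I\big)
 \dd\theta.
\]
By convexity, the argument of $e'$ has its numerical range in
$\calW(A)=\calW(A^T)$; compare the treatment of $g(x+y)$ in~\cite[Sec.~1]{CK}.
Thus $\|e^{[1]}\{G,H\}\|\le2\|e'\|_{\calW(A)}$. With $A,A^T$ in place of $G,H$,
the argument of $e'$ is normal and the factor $2$ disappears. This gives $K=3$.

For the counterexample, let $R>1$ and
\[
 A=\diag(\ii,\ R-\ii,\ -R-\ii),\qquad
 c=d=\Big(\sqrt{1-R^{-2}},\ \frac1{\sqrt2R},\ \frac1{\sqrt2R}\Big)^T.
\]
Here $V=U=[c,u]$ and $H=G$. We have $c^*Ac=\ii(1-2R^{-2})$. As $R\to\infty$, the
vector $(A-c^*Ac\,I)c$ and its normalization $u$ tend to $(0,1,-1)^T/\sqrt2$. The
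last two entries of $u$ have equal modulus for every $R$, so $u^*Au\to-\ii$.
Together with $u^*Ac\to1$ and $c^*Au=(Ac)^Tu\to1$, this shows
\[
 G\to G_0=\begin{bmatrix}\ii&1\\1&-\ii\end{bmatrix},\qquad G_0^2=0.
\]
Let $f$ be analytic near $E=\{|\im z|\le1\}\supset\calW(A)$, with
$f'(z)=a_0+a_1z+a_2z^2+\cdots$ near $0$. Up to multiples of $x^2$ and $y^2$, we
have $f^{[1]}(x,y)=a_0+a_1(x+y)/2+a_2xy/3$. Since $e_1^TU\to(1,0)$, it follows
that
\begin{equation}\label{eq:entry}
 e_1^T\big(\widetilde X-Df\{A\}(cc^T)\big)e_1\to a_0+\ii a_1-a_2/3-f'(\ii).
\end{equation}
The function $\xi(z)=-\ii\tanh(\pi z/4)$ maps $E$ into the closed unit disk, and
$\xi(\ii)=1$. Hence
\[
 \varphi(z)=\frac{2+3\xi(z)}{3+2\xi(z)}
 =\frac23-\frac{5\pi\ii}{36}z+\frac{5\pi^2}{216}z^2+\cdots
\]
satisfies $|\varphi|\le1$ on $E$ and $\varphi(\ii)=1$. Take $b_\delta$ from
Lemma~\ref{lem:blaschke} with $z_1=\ii$ and $\zeta_1=-1$. The product
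$\varphi b_\delta$ is analytic in a strip slightly wider than $E$, and we let $f$
be a primitive of it. Then $\|f'\|_{\calW(A)}\le1$. As $\delta\to0$, the
right-hand side of~\eqref{eq:entry} tends to
\[
 \frac53+\frac{5\pi}{36}-\frac{5\pi^2}{648}=2.026\ldots
\]
It remains to choose first $\delta$ small and then $R$ large.
\end{proof}

\section{Outlook}

Our results leave the optimal constants open for normal matrices with $r=1$ and
for the Fr\'echet bound~\eqref{eq:frechet}. In particular, we do not know whether
the equilateral triangle of Lemma~\ref{lem:triangle} is extremal. The examples
of Section~\ref{sec:general} need many steps, thin numerical ranges, and
specially designed functions. They do not exclude smaller constants for a fixed
number of steps, for a fixed set such as a disk, or for a particular function
such as $1/(x+y)$.

\begin{thebibliography}{99}

\bibitem{BR} B.~Beckermann and L.~Reichel, \emph{Error estimates and evaluation
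of matrix functions via the Faber transform}, SIAM J. Numer. Anal., 47 (2009),
pp.~3849--3883.

\bibitem{BHS} A.~Brown, P.~R. Halmos, and A.~L. Shields, \emph{Ces\`aro
operators}, Acta Sci. Math. (Szeged), 26 (1965), pp.~125--137.

\bibitem{ChP} T.~Chen and D.~Persson, \emph{Optimal near-optimality bounds for
the Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

\bibitem{CK} M.~Crouzeix and D.~Kressner, \emph{A bivariate extension of the
Crouzeix--Palencia result with an application to Fr\'echet derivatives of matrix
functions}, arXiv:2007.09784, 2020.

\bibitem{CP} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a
$(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

\bibitem{Jin} S.~Jin, \emph{The numerical range is a $2$-spectral set},
preprint, 2026, \url{doi:10.20944/preprints202607.1919.v4}.

\bibitem{KKRS} P.~Kandolf, A.~Koskela, S.~D. Relton, and M.~Schweitzer,
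\emph{Computing low-rank approximations of the Fr\'echet derivative of a matrix
function using Krylov subspace methods}, arXiv:2008.12926, 2020.

\bibitem{K} D.~Kressner, \emph{A Krylov subspace method for the approximation of
bivariate matrix functions}, arXiv:1802.05759, 2018.

\bibitem{LS} E.~Lorist and F.~L. Schwenninger, \emph{A solution to Crouzeix's
conjecture}, arXiv:2608.03841, 2026.

\bibitem{OAI} OpenAI, \emph{A direct proof of the complete Crouzeix inequality},
preprint, September 2026, \url{github.com/openai/math}.

\bibitem{PT} M.~Putinar and G.~Tsikalas, \emph{A general framework for universal
bounds on the analytic functional calculus}, arXiv:2611.01503, 2026.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, Providence, RI, 1975.

\bibitem{T} G.~Tsikalas, \emph{A note on a spectral constant associated with an
annulus}, Oper. Matrices, 16 (2022), pp.~95--99.

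\end{thebibliography}

\appendix

\section{A nearly extremal matrix for the strip}

Lemma~\ref{lem:ranktwo} requires a nearly extremal matrix for the strip that is
a compression of codimension one of a normal matrix. We adapt the idea
of~\cite{T} and~\cite[Prop.~5.6]{PT}: a vector grows at the maximal rate both
forward and backward in time, and the two trajectories meet.

For an integer $L\ge1$, let $T$ be the real symmetric tridiagonal matrix with
indices $-L,\dots,L$, zero diagonal, and
\[
 T_{j,j+1}=\tfrac12\sqrt{(L-j)(L+j+1)}.
\]
Note that $T_{-j,-j-1}=T_{j,j+1}$. Let $S=\diag(\operatorname{sign}j)$, with
$\operatorname{sign}0=0$.

\begin{lemma}\label{lem:strip}
Fix $\lambda>0$ and let $G_0=T+\ii\lambda S$. There are unit vectors
$\psi\in\C^{2L+1}$ such that $\psi^T\cos(\pi G_0)\psi\to e^{\pi\lambda}$ as
$L\to\infty$.
\end{lemma}
\begin{proof}
We use the spin coherent states
\[
 \psi_j(\theta)=\binom{2L}{L+j}^{1/2}\alpha^{L+j}\beta^{L-j},\qquad
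 \alpha=\sin\Big(\frac\theta2+\frac\pi4\Big),\quad
 \beta=\ii\cos\Big(\frac\theta2+\frac\pi4\Big).
\]
From $\alpha'=-\ii\beta/2$ and $\beta'=-\ii\alpha/2$, we obtain
$\psi'(\theta)=-\ii T\psi(\theta)$. Since $2L$ is even,
$\psi(\pi)=\psi(-\pi)=\overline{\psi(0)}$.

The number $|\psi_j(\theta)|^2$ is the probability of $L+j$ successes in $2L$
independent trials with success probability $(1+\sin\theta)/2$. Thus
$\psi(\theta)$ is a unit vector, and the law of large numbers gives
\begin{equation}\label{eq:lln}
 \|(I\mp S)\psi(\pm\theta)\|_2\to0\qquad\text{as }L\to\infty,
 \text{ for every }0<\theta<\pi.
\end{equation}
The function $y(\theta)=e^{\lambda\theta}\psi(\pm\theta)$ solves
$y'=\mp\ii G_0y+\lambda(I\mp S)y$. The Hermitian part of $\mp\ii G_0$ is
$\pm\lambda S$, so $\|e^{\mp\ii\theta G_0}\|_2\le e^{\lambda\theta}$ for
$\theta\ge0$. Variation of constants yields
\[
 \big\|e^{\mp\ii\pi G_0}\psi(0)-e^{\pi\lambda}\overline{\psi(0)}\big\|_2
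 \le\lambda e^{\pi\lambda}\int_0^\pi\|(I\mp S)\psi(\pm\theta)\|_2\dd\theta.
\]
The right-hand side tends to $0$ by~\eqref{eq:lln} and dominated convergence.
Averaging over the two signs and multiplying by $\psi(0)^T$ proves the claim
with $\psi=\psi(0)$.
\end{proof}

\end{document}
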